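# Reverse-Engineering Model Edits from Linear Responses Alone: Sharp Limits for Gaussian Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

The KSTER attack of Sun et al. (2026) finds the $N$ subjects of a model edit among $M$ candidates. It uses the weight update, the candidates' keys and the editor's covariance. We ask how far subject inference can go without them. Our attacker sees only each candidate's *response*: the change in the layer's output, read through an unknown rank-preserving linear map. For Gaussian keys, an editor calibrated to them in $r$ dimensions, worst-case full-rank residuals and $M/N\to\infty$, we prove an all-or-nothing threshold at

$$N\log\frac MN=\frac14\Big[h^2\log\frac rh+Nh-N^2\log\frac rN\Big],\qquad h=r-N .$$

For smaller pools, the $N$ responses of largest volume are exactly the edited ones, with high probability. For larger pools, every attack has vanishing recall. If $M=r^\gamma$ with $\gamma>1$, the critical batch size is $r-(1+o(1))\sqrt{8(\gamma-1)r}$. We also find the threshold when each response has an unknown scale, provided $N\to\infty$ and enough unedited reference subjects are available. For AlphaEdit with a suitable secret covariance in a sufficiently wide layer, the lower bound extends to attackers who see the update and the keys. Finally, we give a polynomial-time attack that uses $O(N+\log M)$ reference subjects and succeeds for Gaussian keys under an effective-rank condition.

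## 1. Introduction

Locate-then-edit methods such as ROME, MEMIT and AlphaEdit (Meng et al., 2022; 2023; Fang et al., 2025) rewrite facts in a large language model (LLM) by adding a low-rank matrix to a feed-forward layer. Sun et al. (2026) showed that this matrix reveals whose facts were rewritten. For MEMIT, their KSTER attack multiplies the update by the editor's covariance matrix, obtains the span of the edited keys, and tests each candidate against that span.

Their guarantees need the weights and the covariance, or a close estimate of it. Their experiments leave the role of this information unclear. Very poor covariance estimates work well. Yet their gray-box baseline, which sees only logits, drops to a recall as low as 0.43 at batch size 100, and they attribute the drop to interference among edits. This raises a question: *how much of subject inference survives when the attacker sees only how the outputs change?*

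In this work, we answer the question for Gaussian keys and linear readouts. The unknown residuals and readout can make an individual output change large or small. However, they multiply the volume spanned by any $N$ output changes by one common factor. When the editor's metric matches the key distribution, which we call *calibration*, these volumes give an optimal attack, and we compute where it stops working.

Our contributions are the following. All three assume Gaussian keys and worst-case full-rank residuals.

- **A sharp limit (Theorem 4.2).** For calibrated editors and $M/N\to\infty$, we prove a lower bound for all attacks on responses. The *volume attack* matches it, including the constant. We also obtain the threshold when every response is rescaled by an unknown factor, for $N\to\infty$ and enough reference subjects.
- **An efficient attack (Theorem 4.4).** With $O(N+\log M)$ reference subjects, a polynomial-time attack succeeds under an effective-rank condition. It also covers uncalibrated editors when $N\gtrsim\log M$, and subspace camouflage up to an explicit strength.
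- **A white-box lower bound (Theorem 5.1).** We construct an AlphaEdit instance in dimension $d$ with a secret covariance. On it, the update, the keys and fewer than $d-M-r$ covariance samples together improve on the volume attack's success probability by at most $1/d$.

## 2. Related Work

The closest work is Sun et al. (2026). Their Theorems G.13 and G.21 prove subject recovery under a separation assumption when the covariance or projector is known. Their Theorem G.16 tolerates a small covariance error. Paladini et al. (2026) extract edits experimentally without the covariance, by maximizing the activation that the weight difference produces. Baser et al. (2026) study recovery of edits in prompt space. Linear structure in logits has also been used to extract output layers (Carlini et al., 2024), and log-probabilities to extract adapters on a public base model (Che et al., 2026). We know of no earlier threshold or lower bound for subject inference from output changes alone.

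Maximal volume is a classical selection rule (Goreinov & Tyrtyshnikov, 2001). The argument of Proposition 4.1 is the enclosing-ellipsoid argument used in separable matrix factorization (Mizutani, 2014). The law of our edited block is the induced Ginibre ensemble of Fischmann et al. (2012). Dong & Rudelson (2022) study well-conditioned submatrices of random matrices with nothing planted.

All-or-nothing transitions are known for sparse regression and tensor PCA (Reeves et al., 2019; Niles-Weed & Zadik, 2020). Our upper bound follows the information-density method for support recovery (Scarlett & Cevher, 2017). Our lower bound uses the planting trick (Achlioptas & Coja-Oghlan, 2008; Mossel et al., 2023). What is new here is the reduction of model editing to a planted-volume problem, and the solution of that problem.

## 3. Preliminaries

### 3.1 Model Editing in LLMs

The candidates have keys $k_1,\dots,k_M\in\mathbb R^d$ at the edited layer. A set $S$ of $N$ candidates is edited, and $K\in\mathbb R^{d\times N}$ holds their keys. Sun et al. write the update as

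$$\Delta W=FK^\top A,\qquad F=R\,(I+K^\top AK)^{-1}. \tag{1}$$

For MEMIT, $A=C^{-1}$, where $C$ is the covariance of the preserved knowledge. For AlphaEdit, $A=P$ is the projector onto the eigenvectors of $C$ with small eigenvalues. ROME has $N=1$ and $A=C^{-1}$, and omits the identity in (1).

As in their analysis, the residual matrix $R\in\mathbb R^{d_{\rm out}\times N}$ has full column rank and is otherwise arbitrary. The same is then true of $F$, and $N\le d_{\rm out}$ throughout.

**Assumption 3.1 (Gaussian keys).** The keys are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The set $S$ is uniform and independent of them. The matrix $A\succeq0$ is fixed and has rank greater than $N$.

**Assumption 3.2 (Calibration).** The matrix $H=\Sigma^{1/2}A\Sigma^{1/2}$ is a positive multiple of an orthogonal projector of rank $r$. We write $h=r-N\ge1$.

ROME and MEMIT are calibrated with $r=d$ whenever $C\propto\Sigma$, however ill-conditioned $\Sigma$ is. AlphaEdit is calibrated with $r=\operatorname{rank}P$ whenever $P\Sigma P\propto P$.

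Under these assumptions KSTER, given $\Delta W$, the keys and $A$, succeeds almost surely for every $M$. Edited candidates have projection score one, and all others have smaller scores.

### 3.2 Threat Model

The attacker sees only the *responses*

$$\delta_j=g_j\,L\,\Delta W k_j,\qquad j=1,\dots,M, \tag{2}$$

where the readout $L$ is unknown and $\operatorname{rank}(LF)=N$. We consider two settings:

1. *Plain responses:* all $g_j=1$.
2. *Rescaled responses:* the $g_j$ are unknown nonzero numbers, so magnitudes carry no reliable information.

We call $(R,L,g)$ the *nuisance*. It may depend on the keys, on $S$ and on further randomness.

A white-box attacker who lacks $C$ can compute plain responses exactly, with $L=I$. For a gray-box attacker, (2) models the logit differences under a fixed template by one Jacobian shared across subjects. Hernandez et al. (2024) find empirical support for such a shared linear map for many relations.

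Some attacks also use the responses of $n$ *reference subjects*. These are known to be unedited and have fresh keys from $\mathcal N(0,\Sigma)$. An attack outputs a set $\hat S$ of $N$ candidates, and its *recall* is $|\hat S\cap S|/N$.

## 4. The Volume Attack

### 4.1 Volume Invariance

The responses span an $N$-dimensional space. Let $x_j\in\mathbb R^N$ be their coordinates in any basis of it, and let $X_T$ have columns $x_j$, $j\in T$. For plain responses, changing $R$ or $L$ applies one invertible matrix to all the $x_j$. Ratios of the volumes $|\det X_T|$ are therefore unaffected.

> **Algorithm 1: The Volume Attack.**
> 1. Set $N$ to the rank of the responses and compute the coordinates $x_j$.
> 2. For rescaled responses only: solve $\Gamma=\frac Nn\sum_l \frac{x_lx_l^\top}{x_l^\top\Gamma^{-1}x_l}$, where $l$ ranges over the references (Tyler, 1987). Divide each $x_j$ by $(x_j^\top\Gamma^{-1}x_j)^{1/2}$.
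> 3. Return a set $T$ of $N$ candidates that maximizes $|\det X_T|$.

If the edit has small side effects, the attack is correct for any keys and reduces to a convex program.

**Proposition 4.1 (Small side effects).** *Suppose that the plain responses of $S$ are linearly independent, and that every other response has the form $\delta_j=\sum_{i\in S}b_{ij}\delta_i$ with $\|b_j\|_2<1$. Then the indicator of $S$ is the unique maximizer of $\log\det\sum_jw_jx_jx_j^\top$ over $w\ge0$ with $\sum_jw_j=N$. In particular, Algorithm 1 returns $S$.*

In the calibrated Gaussian model, $\mathbb E\|b_j\|_2^2=N/(h-1)$ for $h\geq 2$, so this condition breaks down near $N=r/2$. The attack keeps working far beyond that point. The reason is an exact identity: for a worst-case nuisance and plain responses,

$$\Pr(S=T\mid\text{responses})\ \propto\ |\det X_T|^{\,h}.$$

### 4.2 The Sharp Threshold

Define

$$\mathcal I_\pm=\frac14\Big[h^2\log\frac rh\ \pm\Big(Nh-N^2\log\frac rN\Big)\Big]. \tag{3}$$

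**Theorem 4.2 (All-or-nothing subject recovery).** *Under Assumptions 3.1 and 3.2, fix $\varepsilon\in(0,1)$ and consider any sequence of parameters with $M/N\to\infty$. For plain responses, put $\mathcal I=\mathcal I_+$. For rescaled responses, put $\mathcal I=\mathcal I_-$ and assume also that $N\to\infty$.*

*(a) If $\mathcal I\ge(1+\varepsilon)N\log(M/N)$, then Algorithm 1 returns $S$ with probability tending to one, uniformly over the nuisance. Plain responses need no references. For rescaled responses, a finite number depending only on $(M,N,r)$ suffices.*

*(b) If $\mathcal I\le(1-\varepsilon)N\log(M/N)$, then there is a nuisance for which every attack, with any number of references and unlimited computation, has expected recall tending to zero.*

*(c) For plain responses and every finite $(M,N,r)$, no attack has a larger worst-case probability of returning $S$ than Algorithm 1.*

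**Corollary 4.3 (Polynomial pools).** *In the setting of Theorem 4.2, let $r\to\infty$ and $M=\lceil r^\gamma\rceil$ for a fixed $\gamma>1$. For both kinds of responses, conclusion (a) holds if $h\ge(1+\varepsilon)\sqrt{8(\gamma-1)r}$, and conclusion (b) holds if $h\le(1-\varepsilon)\sqrt{8(\gamma-1)r}$.*

Appendix B proves these statements and Proposition 4.1.

### 4.3 A Polynomial-Time Attack

Step 3 of Algorithm 1 searches over subsets. The *leverage attack* instead takes plain responses and ranks the candidates by

$$s_j=x_j^\top\Big(\sum_{l\text{ reference}}x_lx_l^\top\Big)^{-1}x_j .$$

It estimates an $N\times N$ matrix, whereas KSTER uses a $d\times d$ one.

We analyze it together with the subspace camouflage defense of Sun et al. The defended update has the form $F(K+\alpha K_{\rm decoy})^\top A$, and we again assume $\operatorname{rank}(LF)=N$. We treat $\alpha\ge0$ as a fixed number, omitting their normalization by a ratio of norms. The decoys are $N$ distinct subjects, in or out of the pool, with keys as in Assumption 3.1. They are chosen independently of the keys, and are neither edited nor references. For $\alpha=0$ there are no decoys.

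**Theorem 4.4 (Guarantee for the leverage attack).** *There is an absolute constant $c_0$ with the following property. Let Assumption 3.1 hold, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$. Suppose that either*

1. *the editor is calibrated and $h_{\rm eff}=h$, or*
2. *$N\ge c_0\log M$ and $h_{\rm eff}=\big(\sum_{l\ge N}\lambda_l\big)^2\big/\sum_{l>N/4}\lambda_l^2$.*

*If $n\ge c_0(N+\log M)$ and*

$$h_{\rm eff}\ge c_0(1+\alpha^2)\big(\sqrt{N\log M}+\log M\big),$$

*then with probability $1-O(1/M)$ every edited subject outscores every candidate that is neither edited nor a decoy.*

Thus the top $N$ candidates are exactly $S$ if the pool contains no decoys, and the top $2N$ contain $S$ in any case. The quantity in case 2 is an effective rank of the kind used by Bartlett et al. (2020). The proof is in Appendix C.

### 4.4 Attack Analysis

**RQ1: What does the attacker lose without weights and covariance?** For calibrated Gaussian keys, plain responses and $M=\lceil r^\gamma\rceil$, the results compare as follows.

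| Attack | Information used | Outcome |
|---|---|---|
| KSTER | update, keys, $A$ | exact for $N\le r-1$ |
| Leverage attack | responses, references | exact for $N\le r-c_\gamma\sqrt{r\log r}$ |
| Volume attack | responses | exact for $N\le r-(1+\varepsilon)\sqrt{8(\gamma-1)r}$ |
| Any attack | responses, references | worst-case recall $o(1)$ for $r-(1-\varepsilon)\sqrt{8(\gamma-1)r}\le N<r$ |

Only a vanishing fraction of batch sizes is lost.

**RQ2: Does batching protect subjects?** In the same model with $N=o(r)$, we have $\mathcal I_+\sim Nr/2$ and $\mathcal I_-\sim\frac14N^2\log(r/N)$. For plain responses the limit is then $\log(M/N)\sim r/2$, whatever the batch size. For rescaled responses with $N\to\infty$, it is $\log(M/N)\sim\frac N4\log(r/N)$. A single rescaled edit can be hidden completely, but in this range larger batches can be found in larger pools. The edited responses expose one another by being nearly orthogonal after whitening.

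**RQ3: Does a mismatched covariance protect subjects?** Suppose that $\lambda_l\propto l^{-a}$ for a fixed $a\ge0$, and $d\ge2N$. Then $\sum_{l\ge N}\lambda_l\ge N\lambda_{2N}$, and $\lambda_l\le8^a\lambda_{2N}$ for $l>N/4$. Hence $h_{\rm eff}\ge c_aN$. The leverage attack therefore succeeds once $N\ge c_a'(1+\alpha^2)^2\log M$, although $H$ has condition number $d^a$.

## 5. Defense Strategy: A Secret Covariance

A defender might publish the weights and keep $C$ secret. Theorem 4.2(a) already applies to this case. The following example shows that its threshold cannot be improved in general, even by an attacker who sees the update and the keys.

**Theorem 5.1 (White-box lower bound).** *Let $N<r$ and $M+n+r<d$. There are a random covariance $C=\Sigma$ of condition number $d^3$, and full-rank residuals, with the following properties. Given $C$, AlphaEdit with the projector onto its $r$ lowest eigenvectors satisfies Assumptions 3.1 and 3.2. For every attacker who sees $\Delta W$, all $M$ keys and $n$ further samples from $\mathcal N(0,C)$, but not $C$ or $P$:*

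*(a) the probability of returning $S$ exceeds that of Algorithm 1 on plain responses by at most $1/d$;*

*(b) if $M/N\to\infty$ and $\mathcal I_+\le(1-\varepsilon)N\log(M/N)$ for a fixed $\varepsilon>0$, the expected recall tends to zero.*

On this instance, the number of covariance samples needed jumps at the threshold. On one side it is zero, and on the other it is at least $d-M-r$. KSTER with the exact projector succeeds on both sides. The proof is in Appendix D.

## 6. Conclusion

For calibrated Gaussian keys and worst-case residuals, subject inference from linear responses is a planted maximum-volume problem, with thresholds given by (3). For polynomial pools, withholding the weights and the covariance protects only batches within $\Theta(\sqrt r)$ of the editor's rank $r$. Whether a polynomial-time attack can remove the factor $\sqrt{\log r}$ in the table remains open.

## Impact Statement

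These results suggest that withholding editing statistics or weights is not by itself a privacy guarantee. The attacks could be used either to audit edits or to expose their subjects. We did not run them against any deployed system.

## A. Limitation

We analyze one layer in exact arithmetic, with the same key at editing and query time, and we report no experiments. For gray-box access, the shared linear readout is a modeling assumption.

The lower bounds are worst-case over residuals, and the hard residuals depend on the edited keys. An attacker who knows that the residuals follow some other law may do better. For rescaled responses, we give neither an efficient attack nor an explicit bound on the number of references.

## B. Theoretical Guarantees for the Volume Attack

### B.1 Preliminaries

Write $\ell=\log(M/N)$. We use three known facts.

- **(F1)** If $Z$ is an $r\times N$ standard Gaussian matrix with $r>N$, and $O$ is an independent Haar orthogonal $N\times N$ matrix, then $O(Z^\top Z)^{1/2}$ has density proportional to $|\det Y|^{r-N}e^{-\|Y\|_F^2/2}$ (Fischmann et al., 2012, Lemma 2.3).
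- **(F2)** For independent uniform unit vectors in $\mathbb R^N$ and all large $n$, the equation in step 2 of Algorithm 1 almost surely has a positive definite solution, unique up to scale. Normalized to trace $N$, it converges to $I$ almost surely as $n\to\infty$ (Tyler, 1987).
- **(F3)** The second derivative of the log-gamma function is $\psi_1(z)=\sum_{m\ge0}(z+m)^{-2}$. For $z>0$ it is decreasing and convex, and $1/z\le\psi_1(z)\le1/z+1/z^2$.

**Proof of Proposition 4.1.** A change of basis adds a constant to the objective, so take the edited responses as the basis. With $\Omega=\sum_jw_jx_jx_j^\top$,

$$\log\det\Omega\le\operatorname{tr}\Omega-N=\sum_{j\notin S}w_j(\|b_j\|^2-1)\le0 .$$

Equality holds throughout exactly when $w$ is supported on $S$ and $\Omega=I$, that is, when $w=\mathbf 1_S$. At $w=\mathbf 1_T$ the objective equals $2\log|\det X_T|$. ∎

Assumptions 3.1 and 3.2 hold in the rest of this appendix.

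### B.2 Reduction to a planted volume

**Lemma B.1 (Planted form).** *There are a constant $c>0$ and random vectors $y_j\in\mathbb R^N$, one for each candidate and reference, such that*

$$\Delta Wk_j=cFY_S^\top y_j .$$

*Given $S$, the matrix $Y_S=[y_i]_{i\in S}$ has density proportional to $|\det Y_S|^h$ with respect to the standard Gaussian law. The other $y_j$ are independent standard Gaussians, independent of $Y_S$.*

*Proof.* Write $H=cEE^\top$, where $E\in\mathbb R^{d\times r}$ has orthonormal columns. The vectors $z_j=E^\top\Sigma^{-1/2}k_j$ are independent standard Gaussians, and $k_i^\top Ak_j=c\,z_i^\top z_j$. With an independent Haar matrix $O$, put

$$U=Z_S(Z_S^\top Z_S)^{-1/2}O^\top,\qquad y_j=U^\top z_j .$$

Then $U^\top U=I$ and $Z_S=UY_S$, so $K^\top Ak_j=cY_S^\top y_j$. The law of $Y_S=O(Z_S^\top Z_S)^{1/2}$ is given by (F1). The other $z_j$ are independent of $(Z_S,O)$, which gives the last claim. ∎

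For plain responses, put $\beta=0$ and $v_j=y_j$, and let $\nu$ be the standard Gaussian law. For rescaled responses, put $\beta=1$ and $v_j=y_j/\|y_j\|$, and let $\nu$ be uniform on the sphere.

Let $V=[v_1,\dots,v_M]$ and $\mathbb Q=\nu^{\otimes M}$. For a set $B$ of at most $N$ candidates, define

$$\Lambda_B=\frac{\det(V_B^\top V_B)^{h/2}}{\mathbb E_{\mathbb Q}\det(V_B^\top V_B)^{h/2}},\qquad\Lambda_\emptyset=1 .$$

Given $S$, the law of $V$ has density $\Lambda_S$ with respect to $\mathbb Q$. For $\beta=0$ this is Lemma B.1. For $\beta=1$ it follows because $|\det Y_S|^h=|\det V_S|^h\prod_{i\in S}\|y_i\|^h$, and Gaussian lengths are independent of directions. Hence

$$\Pr(S=T\mid V)\ \propto\ \Lambda_T . \tag{4}$$

**The hard nuisance.** Fix a matrix $G_0\in\mathbb R^{d_{\rm out}\times N}$ of rank $N$. Take $L=I$, and choose $R$ so that $F=c^{-1}G_0Y_S^{-\top}$. For rescaled responses, also take $g_j=1/\|y_j\|$. The responses are then $G_0v_j$. So the attacker observes exactly $V$, together with references that are independent of $(S,V)$.

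### B.3 Likelihood ratios

Define $D_0=0$ and

$$\kappa(x)=\frac{h^2}4\int_0^1s\,\psi_1\Big(\frac{x+sh}2\Big)ds,\qquad D_j=\sum_{i=1}^j\big(\kappa(i)-\beta\kappa(N)\big).$$

**Lemma B.2 (Conditional means and concentration).**

*(i) For every $N$-set $T$, $\ \mathbb E[\Lambda_T\mid S,V_S]=\Lambda_{T\cap S}$.*

*(ii) Given $S$, let $B\subseteq S$ have size $N-j$. For $\eta\in(0,1)$ and any positive $D\ge D_j$,*

$$\Pr\big(|\log(\Lambda_S/\Lambda_B)-D_j|\ge\eta D\big)\le2e^{-\eta^2D/16}.$$

*Proof.* Let $B\subseteq T$ with $|B|=N-j$, and order $T$ with $B$ first. Let $\xi_i$ be the squared distance of the $(N-i+1)$-th vector from the span of the earlier ones. Then $\det(V_T)^2=\det(V_B^\top V_B)\prod_{i\le j}\xi_i$.

Under $\mathbb Q$, rotation invariance makes $\xi_1,\dots,\xi_j$ independent of each other and of $V_B$. If $\beta=0$, then $\xi_i\sim\chi^2_i$. If $\beta=1$, then $\xi_i\sim\mathrm{Beta}(\frac i2,\frac{N-i}2)$, with $\xi_N=1$. Therefore

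$$\frac{\Lambda_T}{\Lambda_B}=\prod_{i\le j}\frac{\xi_i^{h/2}}{\mathbb E_{\mathbb Q}\,\xi_i^{h/2}}$$

has mean one and is independent of $V_B$ under $\mathbb Q$. Given $(S,V_S)$, the vectors indexed by $T\setminus S$ are independent with law $\nu$. This proves (i).

For (ii), put $\Phi(s)=\sum_{i\le j}\log\mathbb E_{\mathbb Q}\,\xi_i^{sh/2}$. The moment formulas for the chi-square and beta laws give

$$\Phi''(s)=\frac{h^2}4\sum_{i\le j}\Big[\psi_1\Big(\frac{i+sh}2\Big)-\beta\,\psi_1\Big(\frac{N+sh}2\Big)\Big].$$

By (F3), this is nonnegative and nonincreasing for $s\ge0$. Since $\Phi(0)=0$,

$$\Phi'(1)-\Phi(1)=\int_0^1s\,\Phi''(s)\,ds=D_j\ge\tfrac18\Phi''(\tfrac12).$$

Let $J=\log(\Lambda_S/\Lambda_B)$. Changing measure to $\mathbb Q$ gives

$$\mathbb E\,e^{\theta J}=\mathbb E_{\mathbb Q}\big[\Lambda_B(\Lambda_S/\Lambda_B)^{1+\theta}\big]=e^{\Phi(1+\theta)-(1+\theta)\Phi(1)} .$$

So for $|\theta|\le\frac12$,

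$$\log\mathbb E\,e^{\theta(J-D_j)}=\Phi(1+\theta)-\Phi(1)-\theta\Phi'(1)\le4\theta^2D .$$

Chernoff's bound with $\theta=\pm\eta/8$ proves (ii). ∎

**Lemma B.3 (Size of $D_j$).** *Along any sequence as in Theorem 4.2:*

*(i) $D_j/j$ is nonincreasing in $j$;*

*(ii) $D_N=\mathcal I+o(\mathcal I+N\ell)$;*

*(iii) if $D_N/N\to\infty$, then $j\log(eN/j)=o(D_j)$ uniformly over $1\le j\le N$.*

*Proof.* Part (i) holds because $\kappa$ is decreasing.

For (ii), consider the decreasing convex function

$$f(x)=\frac{h^2}2\int_0^1\frac{s\,ds}{x+sh}=\frac12\Big[h-x\log\Big(1+\frac hx\Big)\Big],\qquad f(0)=\frac h2 .$$

Integration by parts gives $\int_0^Nf=\mathcal I_+$, and hence $\int_0^Nf-Nf(N)=\mathcal I_-$. By (F3), $0\le\kappa-f\le-2f'$.

Put $e_N=f(0)-f(N)=\frac N2\log(r/N)$. Convexity gives $-f'(i)\le f(i-1)-f(i)$ and $-Nf'(N)\le e_N$. Monotonicity gives $0\le\int_0^Nf-\sum_{i=1}^Nf(i)\le e_N$. Together these yield $D_N=\mathcal I+O(e_N)$.

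If $h\le N$, then $e_N\le N=o(N\ell)$. Otherwise, put $u=h/N>1$.

- For plain responses, $\mathcal I_+\ge Nf(N)\ge\frac{1-\log2}2Nh$ and $e_N\le\frac12\sqrt{Nh}$. So $e_N=O(\sqrt{\mathcal I_+})$.
- For rescaled responses, $4\mathcal I_-/N^2=u^2\log(1+\frac1u)-u+\log(1+u)\ge\log(1+u)-\frac12\ge\frac14\log(1+u)$. So $e_N\le8\mathcal I_-/N$.

Since $N\ell\to\infty$, and $N\to\infty$ in the rescaled case, (ii) follows.

For (iii), first take the terms of the sequence with $D_N/N\ge\log^2N$. There $\log(eN)\le1+\sqrt{D_N/N}=o(D_N/N)$, and (i) gives the claim.

Along the remaining terms, $N\to\infty$. For $x\ge1$ we have

$$\frac{h^2}{4(x+h)}\le f(x)\le\kappa(x)\le3f(x)\le\frac{3h^2}{2(x+h)} .$$

In particular $j\kappa(N)=O(h^2)$ for $j\le N$. Summing, we obtain for large $N$

$$D_j\asymp h^2\log N\qquad\text{whenever }1\le h\le N^{0.6}\text{ and }N^{0.8}\le j\le N . \tag{5}$$

For fixed $N$, the substitution $u=sh$ writes $D_N$ as the integral over $[0,h]$ of a nonnegative function that does not depend on $h$. So $D_N$ is nondecreasing in the real parameter $h$. At $h=N^{0.6}$, (5) gives $D_N/N\gg\log^2N$. Hence the remaining terms eventually have $h\le N^{0.6}$.

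Let $j_0=\lceil N^{0.8}\rceil$. For $j\ge j_0$, (5) gives $D_j\asymp D_N\gg N\ge j\log(eN/j)$. For $j<j_0$, (i) gives $D_j/j\ge D_{j_0}/j_0\gg N^{0.2}\gg\log(eN)$. ∎

### B.4 Proof of Theorem 4.2

**Part (a).** By Lemma B.3(i) and (ii), eventually $D_j\ge(1+\varepsilon/2)j\ell$ for all $j$. In particular, Lemma B.3(iii) applies. Fix $\eta>0$ with $1-2\eta>(1+\varepsilon/2)^{-1}$.

Let $\mathcal E$ be the event that $\log(\Lambda_S/\Lambda_B)\ge(1-\eta)D_{N-|B|}$ for all $B\subsetneq S$. It is determined by $(S,V_S)$. By Lemmas B.2(ii) and B.3(iii),

$$\Pr(\mathcal E^c)\le2\sum_{j=1}^N\Big(\frac{eN}j\Big)^je^{-\eta^2D_j/16}\le2\sum_{j\ge1}e^{-\eta^2j\ell/32}\to0 .$$

Condition on $(S,V_S)$ in $\mathcal E$, and let $|T\setminus S|=j\ge1$. Markov's inequality and Lemma B.2(i) give

$$\Pr(\Lambda_T\ge\Lambda_S\mid S,V_S)\le\Lambda_{T\cap S}/\Lambda_S\le e^{-(1-\eta)D_j}.$$

The number of such sets $T$ is at most

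$$\binom Nj\binom Mj\le e^{j\ell+2j\log(eN/j)}\le e^{(1-2\eta)D_j}$$

eventually. The union bound is therefore at most $\sum_{j\ge1}e^{-\eta j\ell}\to0$. So with probability tending to one, $S$ is the unique maximizer of $|\det V_T|$.

By Lemma B.1, $x_j=g_jGy_j$ for some invertible matrix $G$. For plain responses, $|\det X_T|=|\det G|\,|\det V_T|$, which proves the claim.

For rescaled responses, let $\Gamma_n$ solve the equation of step 2 for the reference directions $v_l$. The solution for the $x_l$ is then proportional to $G\Gamma_nG^\top$. So Algorithm 1 maximizes

$$|\det V_T|\prod_{j\in T}(v_j^\top\Gamma_n^{-1}v_j)^{-1/2},$$

which does not involve the nuisance. By (F2), a unique maximizer of $|\det V_T|$ is almost surely the output for all large $n$. For $n$ large enough in terms of $(M,N,r)$, the additional error probability is at most $1/M$.

**Part (b).** Use the hard nuisance. By Lemma B.3(ii), eventually $D_N\le(1-\varepsilon/2)N\ell$. Fix $a\in(0,1)$ and put $\eta=\varepsilon a/12$.

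Apply Lemma B.2(ii) with $D=N\ell$ to all $2^N$ subsets of $S$, including the empty set. The total failure probability is at most $2^{N+1}e^{-\eta^2N\ell/16}\to0$. Outside the failure event, which is determined by $(S,V_S)$, every $B\subseteq S$ satisfies

$$\log\Lambda_B\le D_N-D_{N-|B|}+2\eta N\ell\le(1-\varepsilon/2)|B|\ell+2\eta N\ell . \tag{6}$$

The second inequality uses Lemma B.3(i).

Define

$$\mathcal Z=\binom MN^{-1}\sum_T\Lambda_T,\qquad\mathcal Z_a=\binom MN^{-1}\sum_{T:\,|T\cap S|\ge aN}\Lambda_T .$$

A uniform $N$-set contains a given set $B$ with probability at most $e^{-|B|\ell}$. So when (6) holds, Lemma B.2(i) gives, eventually,

$$\mathbb E[\mathcal Z_a\mid S,V_S]\le\sum_{B\subseteq S,\ |B|\ge aN}e^{-|B|\ell}\Lambda_B\le2^Ne^{-4\eta N\ell}\le e^{-3\eta N\ell}.$$

By Markov's inequality, $\mathcal Z_a\le e^{-2\eta N\ell}$ with probability tending to one.

Next, $\mathcal Z$ is the density of the law of $V$ with respect to $\mathbb Q$. Hence

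$$\Pr(\mathcal Z\le e^{-\eta N\ell})=\mathbb E_{\mathbb Q}\big[\mathcal Z\,\mathbf 1\{\mathcal Z\le e^{-\eta N\ell}\}\big]\le e^{-\eta N\ell}.$$

It follows that $\mathcal Z_a/\mathcal Z\to0$ in probability.

Let $S'$ be drawn from the posterior (4), independently of $S$ given $V$. Then $\Pr(|S\cap S'|\ge aN)=\mathbb E[\mathcal Z_a/\mathcal Z]\to0$. Since $a$ was arbitrary, $\mathbb E|S\cap S'|=o(N)$.

With $p_j=\Pr(j\in S\mid V)$, this says that $\mathbb E\sum_jp_j^2=o(N)$. For any attack, Cauchy–Schwarz now gives

$$\mathbb E|\hat S\cap S|=\mathbb E\sum_{j\in\hat S}p_j\le\Big(N\,\mathbb E\sum_jp_j^2\Big)^{1/2}=o(N).$$

**Part (c).** For plain responses, the success probability of Algorithm 1 does not depend on the nuisance. For the hard nuisance, the algorithm returns the posterior mode by (4), so no attack does better there. ∎

### B.5 Proof of Corollary 4.3

It suffices to consider subsequences along which $N/r$ converges.

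If $N/r\to1$, then $N\ell\sim(\gamma-1)r\log r$. Since $0\le Nh-N^2\log(r/N)\le h^2/2$, we have $\mathcal I_\pm\sim\frac14h^2\log(r/h)$. This expression is increasing in $h$ for $h\le r/2$. At $h=a\sqrt r$ with $a$ fixed, it is asymptotic to $\frac{a^2}8r\log r$. Both conclusions follow from Theorem 4.2.

In the other cases, $h\asymp r$ and $N\ell=O(N\log r)$. If the limit lies in $(0,1)$, then $\mathcal I_+\ge\mathcal I_-\asymp r^2$, because $\mathcal I_-$ is positive, continuous and homogeneous of degree two in $(N,h)$. If the limit is zero, then $\mathcal I_+\sim Nr/2$ and $\mathcal I_-\sim\frac14N^2\log(r/N)$. In each case $\mathcal I\gg N\log r$, where for $\mathcal I_-$ we use $N\to\infty$. So Theorem 4.2(a) applies. ∎

## C. Theoretical Guarantee for the Leverage Attack

We use two more known facts.

- **(F4)** For $a_l\ge0$ and independent standard normals $\zeta_l$, the sum $\sum_l a_l\zeta_l^2$ is at least $\|a\|_1-2\|a\|_2\sqrt t$ and at most $\|a\|_1+2\|a\|_2\sqrt t+2\|a\|_\infty t$. Each bound fails with probability at most $e^{-t}$ (Laurent & Massart, 2000, Lemma 1). The upper bound is at most $2\|a\|_1+3\|a\|_\infty t$.
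- **(F5)** If $\mathcal W$ is a $p\times p$ standard Wishart matrix with $m\ge p$ degrees of freedom, and $y\ne0$ is independent of it, then $\|y\|^2/(y^\top\mathcal W^{-1}y)\sim\chi^2_{m-p+1}$ (Muirhead, 1982, Theorem 3.2.12).

**Proof of Theorem 4.4.** Put $t=2\log M$ and take $c_0$ large. For each candidate we use a bounded number of events, each failing with probability at most $e^{-t}$. All of them hold with probability $1-O(1/M)$.

**Step 1: Whitening.** Put $\rho=(1+\alpha^2)^{-1/2}$ and $z_j=\Sigma^{-1/2}k_j$. The columns $\tilde z_i$ of $\tilde Z=\rho\,\Sigma^{-1/2}(K+\alpha K_{\rm decoy})$ are independent standard Gaussians. For $i\in S$ we can write

$$z_i=\rho\tilde z_i+\sqrt{1-\rho^2}\,z_i',$$

where $z_i'$ is standard Gaussian and independent of $\tilde Z$.

Let $U$ be an orthonormal basis of the column space of $H\tilde Z$, and put $y_j=U^\top z_j$. The $x_j$ are the images of the $y_j$ under one invertible matrix, which cancels in the score. By (F5), $s_j=\|y_j\|^2/\omega_j$ with $\omega_j\sim\chi^2_{n-N+1}$. By (F4), all ratios $\omega_i/\omega_j$ are $1+O(\sqrt{t/n})$.

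If $j$ is neither edited nor a decoy, then $\|y_j\|^2\sim\chi^2_N$, so $\|y_j\|^2\le N+2\sqrt{Nt}+2t$. It therefore suffices to show that every $i\in S$ satisfies

$$\|y_i\|^2\ge N+c_1(\sqrt{Nt}+t), \tag{7}$$

where $c_1$ is a large absolute constant that does not depend on $c_0$.

**Step 2: Leaving one subject out.** Fix $i\in S$ and write $\tilde z=\tilde z_i$. Let $\tilde Z_-$ hold the other columns of $\tilde Z$, and let $\Pi$ project onto the column space of $H\tilde Z_-$. Put $Q=(I-\Pi)H$ and $u=Q\tilde z/\|Q\tilde z\|$. Then

$$\|y_i\|^2=\|\Pi z_i\|^2+(u^\top z_i)^2 .$$

The first term has law $\chi^2_{N-1}$, so it is at least $N-1-2\sqrt{Nt}$. Also $u^\top z_i\ge\rho\,u^\top\tilde z-\sqrt{2t}$. We claim that

$$u^\top\tilde z\ge\tfrac14\sqrt{h_{\rm eff}}-2\sqrt t . \tag{8}$$

For large $c_0$, this gives $(u^\top z_i)^2\ge\rho^2h_{\rm eff}/64$, and hence (7).

In case 1, $Q$ is a positive multiple of a projector of rank $h+1$. So $u^\top\tilde z$ is the square root of a $\chi^2_{h+1}$ variable, and (F4) gives (8). It remains to prove (8) in case 2, where we bound the two parts of $u^\top\tilde z=\tilde z^\top Q\tilde z/\|Q\tilde z\|$.

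**Step 3: The denominator.** We cancel the leading coordinates, as in the analysis of the randomized SVD (Halko et al., 2011). Work in the eigenbasis of $H$. Put $\sigma^2=\sum_{l>N/4}\lambda_l^2$ and $m=\lfloor N/2\rfloor$.

Let $b$ be the minimum-norm vector for which $\tilde z-\tilde Z_-b$ vanishes in the first $m$ coordinates. By (F5), $\|b\|^2$ is the ratio of a $\chi^2_m$ variable to a $\chi^2_{N-m}$ variable. Since $N\ge c_0\log M$, it is at most $3$.

The vector $b$ depends only on the first $m$ rows of $\tilde Z$. Given $b$, the other coordinates of $\tilde z-\tilde Z_-b$ are therefore independent $\mathcal N(0,1+\|b\|^2)$. Since $\lambda_{m+1}^2\le4\sigma^2/N$, (F4) gives

$$\|Q\tilde z\|^2\le\|H(\tilde z-\tilde Z_-b)\|^2\le4\big(2\sigma^2+3t\lambda_{m+1}^2\big)\le16\sigma^2 . \tag{9}$$

**Step 4: The numerator.** Write $\tilde z=p+w$ with $p=\Pi\tilde z$. Given $\Pi$, the vectors $p$ and $w$ are independent Gaussians, and

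$$\tilde z^\top Q\tilde z=w^\top Hw+w^\top Qp .$$

By Cauchy interlacing, the $l$-th eigenvalue of the compression of $H$ to $\ker\Pi$ is at least $\lambda_{l+N-1}$. So (F4) gives $w^\top Hw\ge\sum_{l\ge N}\lambda_l-2\sigma\sqrt t$.

The pair $(\Pi,p-w)$ has the same law as $(\Pi,p+w)$. Hence $\|Q(p-w)\|\le4\sigma$ holds with the same probability as $\|Q\tilde z\|\le4\sigma$. The two bounds give $\|Qp\|\le4\sigma$, and a Gaussian tail bound then gives $w^\top Qp\ge-4\sigma\sqrt{2t}$. Altogether,

$$\tilde z^\top Q\tilde z\ge\sigma\big(\sqrt{h_{\rm eff}}-8\sqrt t\big)\ge0 .$$

Dividing by $\|Q\tilde z\|$ and using (9) proves (8). ∎

## D. Theoretical Guarantee for a Secret Covariance

**Proof of Theorem 5.1.** Let $\Theta$ be a Haar orthogonal $d\times d$ matrix, and put $\tau^2=d^3$. Set

$$C=\Sigma=\Theta\operatorname{diag}(I_r,\tau^2I_{d-r})\,\Theta^\top,\qquad P=\Theta\operatorname{diag}(I_r,0)\,\Theta^\top .$$

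Then $H=P$, so the editor is calibrated with $c=1$. Let $q=M+n$. The keys and the samples form the $d\times q$ matrix

$$\mathcal K=\Theta\begin{pmatrix}Z\\ \tau Z'\end{pmatrix},$$

where $Z$ and $Z'$ are independent standard Gaussian matrices, independent of $\Theta$.

Define $U$ and $Y=U^\top Z$ as in Lemma B.1, treating the samples as references, and use the hard nuisance for plain responses. Since $Z_S=UY_S$,

$$\Delta W=G_0Y_S^{-\top}K^\top P=G_0\bar U^\top,\qquad\bar U=\Theta\begin{pmatrix}U\\0\end{pmatrix}.$$

The attacker's view is thus equivalent to $[\bar U,\mathcal K]$. This is a Haar rotation of a matrix that is independent of $\Theta$. Given $(S,Z,Z',U)$, its law therefore depends only on its Gram matrix, whose blocks are $I_N$, $Y$ and $Z^\top Z+\tau^2Z'^\top Z'$. So the view can be generated, without knowing $S$, from

$$(Y,\ \mathcal W+\Xi),\qquad\mathcal W=Z'^\top Z',\quad\Xi=\tau^{-2}Z^\top Z\succeq0 .$$

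The Wishart matrix $\mathcal W$ is independent of $(S,Z,U)$. On positive definite matrices it has density

$$\pi(x)\propto(\det x)^{(d-r-q-1)/2}e^{-\operatorname{tr}x/2}.$$

The exponent is nonnegative because $q+r<d$. Hence $\pi(x)\ge e^{-\operatorname{tr}\Xi/2}\,\pi(x-\Xi)$ for all $x$. For fixed $\Xi$, the laws of $\mathcal W+\Xi$ and $\mathcal W$ are therefore within $\operatorname{tr}\Xi/2$ in total variation.

Averaging over $(S,Z,U)$, the laws of $(S,Y,\mathcal W+\Xi)$ and $(S,Y,\mathcal W)$ are within

$$\tfrac12\,\mathbb E\operatorname{tr}\Xi=\frac{rq}{2d^3}\le\frac1d .$$

An attacker who sees only the plain responses $G_0Y$ can draw $\mathcal W$ unaided and run the white-box attack on a simulated view, answering arbitrarily if the simulated Gram matrix is invalid. This changes the success probability and the expected recall by at most $1/d$. Parts (a) and (b) now follow from the proofs of Theorem 4.2(c) and (b), which use the same hard nuisance. ∎
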